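# Worst-Case Fluctuations of Distributed ADMM for Consensus Optimization in Presence of Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the local updates of distributed ADMM suffer from random errors, the iterates keep fluctuating. We ask which objective functions make them fluctuate most. For independent Gaussian errors on the links, the answer is exact on every network: no strongly convex problem, smooth or not, has a larger average degree-weighted variance than the flattest quadratic has in steady state. For Gaussian errors at the nodes of a regular network, the same holds within a factor of two. The conclusion depends on the error distribution, since impulsive errors of equal power can increase the variance by a factor proportional to the number of nodes. We also bound the disagreement among the nodes by Kemeny's constant of the network, without strong convexity or smoothness, and improve the order of the known mean squared error bound.

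## I. INTRODUCTION

Estimation, learning and control over networks often require agents to agree on a decision without pooling their data. The standard formulation is the consensus problem

$$\min_{\tilde x\in\mathbb R^n}\ \sum_{i=1}^N f_i(\tilde x), \tag{1}$$

where only agent $i$ knows the convex function $f_i$. The Alternating Direction Method of Multipliers (ADMM) [1] solves (1) by local minimizations and exchanges between neighbors. It converges linearly for smooth and strongly convex objectives [2].

In practice the local updates are inexact. Majzoobi and Lahouti [3] introduced additive node errors into the primal update and related the limiting error to the largest node degree. With Shah-Mansouri [4], they bounded the steady state mean squared error when the dual update is also affected. Quantization and unreliable agents are treated in [5], [6]. These analyses allow nonquadratic objectives, but describe the network through its degrees and extreme eigenvalues.

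Much more is known for linear iterations. The steady state variance of noisy averaging depends on the whole spectrum [7]. On lattices it depends on the dimension [8], and it can be expressed through Kemeny's constant [9]. Noisy ADMM for least squares and averaging is studied in [10], [11]. For gradient methods, [12] gives spectral formulas in the quadratic case and bounds in terms of the condition number in general, and [13] analyzes the bias and variance of decentralized SGD for small step sizes. To our knowledge, it has not been asked whether the spectral formulas remain valid as upper bounds when the ADMM iteration is nonlinear.

In this work, we show that they do for errors satisfying a Poincaré inequality, up to explicit factors, and that they can fail badly for other errors. The result is an analogue of the Brascamp–Lieb inequality [14], by which a log-concave perturbation cannot increase the variance of a Gaussian measure. That inequality does not apply here, because the law of the iterates has no such product form. We borrow the use of linear response to bound variances from statistical mechanics [15], and the view of an algorithm as a linear system in feedback with a gradient from [16]. The new ingredient is a sharp Frobenius norm bound for the response of ADMM along an arbitrary sequence of Hessians (Lemma 1).

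## II. PRELIMINARIES

Consider a connected simple graph with $N\ge2$ nodes. Node $i$ has neighbor set $\mathcal N_i$ and degree $d_i\le d_{\max}$. Let $D$ and $A$ be the degree and adjacency matrices, tensored with $I_n$. The functions $f_i$ are closed, proper and convex, so local constraints are allowed. Algorithm 1 is the method of [2] with a perturbation $\eta_i^k$ in step 2.

**Algorithm 1**

Input $f_i$ and $c>0$; set $x_i^0=\alpha_i^0=0$.

1: **for all** $k=1,2,\dots$, every node $i$ **do**

2: Find $x_i^k$ with $\ \partial f_i(x_i^k)+\alpha_i^{k-1}+2cd_ix_i^k-c\big(d_ix_i^{k-1}+\sum_{j\in\mathcal N_i}x_j^{k-1}\big)\ni\eta_i^k$;

3: Set $\alpha_i^k=\alpha_i^{k-1}+c\big(d_ix_i^k-\sum_{j\in\mathcal N_i}x_j^k\big)$.

We consider two sources of perturbation.

- *Node error:* step 2 uses $x^{k-1}+e^k$ in place of $x^{k-1}$, so that $\eta^k=c(D+A)e^k$. This is the model in [3, eq. (8)].
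- *Link error:* each value received for step 2 has its own error, so that $\eta_i^k=c\sum_{j\in\mathcal N_i}e_{ij}^k$. This also describes independent observation noise in the local gradients.

As in [3], step 3 is exact. The model of [4] is treated in Corollary 2.

The scalar entries of the errors are i.i.d. with mean zero and variance $\sigma^2$. Except in Theorem 3, their law satisfies the Poincaré inequality $\operatorname{Var}\varphi(e)\le\tau\,\mathbb E\,\varphi'(e)^2$. One can take $\tau=\sigma^2$ for Gaussian errors, $\tau=12\sigma^2/\pi^2$ for uniform errors, and $\tau=2\sigma^2$ for Laplace errors. By tensorization [17, Ch. 4], every $C^1$ Lipschitz function of finitely many entries satisfies

$$\operatorname{Var}\varphi(e)\le\tau\,\mathbb E\|\nabla\varphi(e)\|^2. \tag{2}$$

To normalize the iteration, let

$$w^k=D^{1/2}x^k,\qquad s^k=\sum_{l=1}^k w^l,\qquad F(w)=\frac1{2c}\sum_i f_i(d_i^{-1/2}w_i),$$

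$$Q=\tfrac12\big(I-D^{-1/2}AD^{-1/2}\big),\qquad P=I-Q.$$

Multiplying step 2 by $D^{-1/2}/(2c)$ gives

$$\partial F(w^k)+P(w^k-w^{k-1})+Qs^k\ni\xi^k,\qquad \xi^k=Be^k. \tag{3}$$

For link error $BB^T=I/4$, and for node error $BB^T=PDP\preceq d_{\max}P^2$. With $J=(I+\partial F)^{-1}$, (3) is equivalent to

$$w^k=J\big(Pw^{k-1}-Qs^{k-1}+\xi^k\big). \tag{4}$$

Write $Q=\sum_{a=1}^Nq_a\Pi_a$, where the $\Pi_a$ are mutually orthogonal projections of rank $n$ and $0=q_1<q_2\le\dots\le q_N\le1$. Put $p_a=1-q_a$. Since $A$ has zero trace, $\sum_ap_a=\sum_aq_a=N/2$.

A *weight* is a matrix $\Theta=\sum_a\theta_a\Pi_a$ with $\theta_a\ge0$. We write $\|w\|_\Theta^2=w^T\Theta w$ and $\operatorname{Var}_\Theta(w)=\mathbb E\|w-\mathbb Ew\|_\Theta^2$, omitting $\Theta=I$. Thus

$$\operatorname{Var}(w^k)=\sum_id_i\,\mathbb E\|x_i^k-\mathbb Ex_i^k\|^2 .$$

Fix $\mu\ge0$ such that $F-\frac\mu2\|\cdot\|^2$ is convex. If $f_i$ has strong convexity modulus $m_{f_i}$, one can take $\mu=\min_im_{f_i}/(2cd_i)$. The *flat problem* is $F=\frac\mu2\|\cdot\|^2$. Whenever $\mu+q_a>0$, define

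$$v_a=\frac{2}{(\mu+q_a)(1+2\mu+3p_a)}. \tag{5}$$

Finally, consider two solutions of (3) with arbitrary initial states and inputs $\xi,\xi'$. Let $u^k,t^k,g^k$ be the differences of their iterates, running sums and subgradients, and let $\mathcal E^k=\|u^k\|_P^2+\|t^k\|_Q^2$. Subtracting the equations and pairing with $2u^k=2(t^k-t^{k-1})$ gives the usual energy identity (cf. [2])

$$\mathcal E^k-\mathcal E^{k-1}+\|u^k-u^{k-1}\|_P^2+\|u^k\|_Q^2+2\langle g^k,u^k\rangle=2\langle\xi^k-\xi'^k,u^k\rangle, \tag{6}$$

in which $\langle g^k,u^k\rangle\ge\mu\|u^k\|^2$.

## III. FLUCTUATION ANALYSIS OF NOISY ADMM

We first compare an arbitrary strongly convex problem with the flat problem.

**Theorem 1.** Let $\mu>0$, and let $\Theta=\sum_a\theta_a\Pi_a$ and $\Gamma=\sum_a\gamma_a\Pi_a$ be weights with $BB^T\preceq\Gamma$. For every $K\ge1$,

$$\frac1K\sum_{k=1}^K\operatorname{Var}_\Theta(w^k)\le n\tau\Big(\sum_a\theta_a^2v_a\Big)^{1/2}\Big(\sum_a\gamma_a^2v_a\Big)^{1/2}. \tag{7}$$

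If $BB^T=\Gamma$, the flat problem satisfies

$$\lim_{k\to\infty}\operatorname{Var}_\Theta(w^k)=n\sigma^2\sum_a\theta_a\gamma_av_a. \tag{8}$$

Hence, for Gaussian errors and $\Theta$ proportional to $\Gamma=BB^T$, the flat problem attains (7) as $K\to\infty$.

The proof rests on a deterministic lemma. Let $S$ be the $K\times K$ lower shift matrix and put

$$y_a(z)=\mu+p_a(1-z)+\frac{q_a}{1-z},\qquad Y=\sum_ay_a(S)\otimes\Pi_a .$$

Weights act on each of the $K$ time blocks separately, and $\operatorname{sym}X=(X+X^T)/2$.

**Lemma 1.** Let $\mu\ge0$. If $\mu=0$, assume $\theta_1=\gamma_1=0$ and omit $a=1$ from the sums in (9). For arbitrary symmetric matrices $H_1,\dots,H_K\succeq0$, let $H=\operatorname{diag}(H_1,\dots,H_K)$ and $Z=(Y+H)^{-1}$. Then

$$\|\Theta^{1/2}Z\Gamma^{1/2}\|_F^2\le Kn\Big(\sum_a\theta_a^2v_a\Big)^{1/2}\Big(\sum_a\gamma_a^2v_a\Big)^{1/2}. \tag{9}$$

*Proof.* The matrix $Y+H$ is block lower triangular with diagonal blocks $(1+\mu)I+H_k$. So $Z$ exists and is block lower triangular.

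*Step 1: a lower bound on $\operatorname{sym}Y$.* Fix $a$ with $\beta:=\mu+q_a/2>0$, and drop the index $a$. Define $\rho\in[0,1)$ and $r>0$ by

$$r(1-\rho)^2=\beta,\qquad r(1+\rho)^2=\beta+2p.$$

Then $r(1+\rho^2)=\beta+p$ and $r\rho=p/2$. Put $\delta=r(1-\rho^2)=\sqrt{\beta(\beta+2p)}$. We have

$$y(\rho)=(\beta+p-p\rho)+\frac q2\,\frac{1+\rho}{1-\rho}=\delta+\frac{q\delta}{2\beta}=\frac{\delta(\mu+q)}\beta,$$

and therefore

$$\delta\,y(\rho)=(\mu+q)(\beta+2p)=1/v. \tag{10}$$

Let $C=(\rho^{|k-l|})_{k,l\le K}$. This is the correlation matrix of a first order autoregression, and its inverse is given by

$$(1-\rho^2)\,t^TC^{-1}t=(1+\rho^2)\sum_{k}t_k^2-2\rho\sum_{k\ge2}t_kt_{k-1}-\rho^2(t_1^2+t_K^2).$$

Since $\operatorname{sym}(I-S)^{-1}=\frac12(I+\mathbf 1\mathbf 1^T)$, it follows that

$$R_a:=\delta C^{-1}\preceq(\beta+p)I-\tfrac p2(S+S^T)\preceq\operatorname{sym}y(S).$$

If $\mu=0$, set $R_1=0\preceq\operatorname{sym}(I-S)$. In all cases $R=\sum_aR_a\otimes\Pi_a$ satisfies $0\preceq R\preceq\operatorname{sym}Y$.

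*Step 2: reduction to a linear function of $Z$.* The identities $Z\operatorname{sym}(Z^{-1})Z^T=\operatorname{sym}Z=Z^T\operatorname{sym}(Z^{-1})Z$ give

$$Z(R+H)Z^T\preceq\operatorname{sym}Z,\qquad Z^T(R+H)Z\preceq\operatorname{sym}Z. \tag{11}$$

The matrices $R,\Theta,\Gamma$ commute. Choose a common orthonormal eigenbasis, with eigenvalues $\hat r_i,\hat\theta_i,\hat\gamma_i$, and let $\hat Z_{ij}$ be the entries of $Z$ in this basis. Both weights vanish on $\ker R$. Summing over indices with $\hat r_i,\hat r_j>0$, the Cauchy–Schwarz inequality gives

$$\sum_{i,j}\hat\theta_i\hat\gamma_j\hat Z_{ij}^2\le\Big(\sum_{i,j}\hat\theta_i^2\frac{\hat r_j}{\hat r_i}\hat Z_{ij}^2\Big)^{1/2}\Big(\sum_{i,j}\hat\gamma_j^2\frac{\hat r_i}{\hat r_j}\hat Z_{ij}^2\Big)^{1/2}.$$

The sums on the right are $\operatorname{tr}(\Theta^2R^+ZRZ^T)$ and $\operatorname{tr}(\Gamma^2R^+Z^TRZ)$, where $R^+$ is the pseudoinverse. By (11),

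$$\|\Theta^{1/2}Z\Gamma^{1/2}\|_F^2\le\operatorname{tr}(\Theta^2R^+Z)^{1/2}\operatorname{tr}(\Gamma^2R^+Z)^{1/2}. \tag{12}$$

*Step 3: removal of $H$.* Fix $a$ as in Step 1, and let $\rho=\rho_a$. For a block lower triangular matrix $X$, let $X^{(\rho)}$ have blocks $\rho^{k-l}X_{kl}$ for $k\ge l$, with $0^0=1$. This operation preserves products and fixes $H$. Hence

$$Z^{(\rho)}=(Y^{(\rho)}+H)^{-1},\qquad Y^{(\rho)}=\sum_by_b(\rho S)\otimes\Pi_b.$$

Because $Z$ is block lower triangular,

$$\operatorname{tr}\big((C_a\otimes\Pi_a)Z\big)=\sum_\psi(\mathbf 1\otimes\psi)^TZ^{(\rho)}(\mathbf 1\otimes\psi), \tag{13}$$

where $\psi$ runs over an orthonormal basis of the range of $\Pi_a$.

The Toeplitz matrix $T_b=\operatorname{sym}y_b(\rho S)$ has symbol

$$\operatorname{Re}y_b(\rho e^{\mathrm i\omega})\ge p_b(1-\rho)+q_b/2\ge(1-\rho)/2.$$

Thus $T_b\succeq\frac{1-\rho}2I$ for every $b$. Let $T=\sum_bT_b\otimes\Pi_b$, $h=\mathbf 1\otimes\psi$ and $t=Z^{(\rho)}h$. Then $h^Tt=t^T(Y^{(\rho)}+H)t\ge t^TTt$, so

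$$h^Tt\le2h^Tt-t^TTt\le h^TT^{-1}h=\mathbf 1^TT_a^{-1}\mathbf 1.$$

The entries of $T_a$ decay geometrically away from the diagonal, and the rows of the corresponding doubly infinite matrix sum to $y_a(\rho)$. Hence $\|T_a\mathbf 1-y_a(\rho)\mathbf 1\|=O(1)$ as $K\to\infty$. Pairing this vector with $T_a^{-1}\mathbf 1$ gives

$$\mathbf 1^TT_a^{-1}\mathbf 1=K/y_a(\rho)+O(\sqrt K).$$

Now $R^+=\sum_a\delta_a^{-1}C_a\otimes\Pi_a$, with $a=1$ omitted if $\mu=0$. So (10) and (13) yield

$$\operatorname{tr}(\Theta^2R^+Z)\le Kn\sum_a\theta_a^2v_a+O(\sqrt K),$$

and likewise for $\Gamma$. By (12), inequality (9) holds up to an additive term $o(K)$ that does not depend on $H$.

*Step 4: removal of the remainder.* Repeat the sequence $H_1,\dots,H_K$ a total of $j$ times. Since $Y$ is block Toeplitz and triangular, the inverse for horizon $jK$ has $j$ copies of $Z$ along its diagonal. Thus $j$ times the left side of (9) is at most $j$ times its right side plus $o(j)$. Divide by $j$ and let $j\to\infty$. □

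*Proof of Theorem 1.* Suppose first that $J$ is $C^1$ with symmetric Jacobian $0\prec\nabla J\preceq(1+\mu)^{-1}I$. Along a trajectory, set

$$H_k=(\nabla J)^{-1}-(1+\mu)I\succeq0,$$

evaluated at the argument in (4). Differentiating (4) gives $(Y+H)\,\mathrm dw=\mathrm d\xi$. The Jacobian of $(w^1,\dots,w^K)$ with respect to the errors is therefore $Z(I\otimes B)$. Applying (2) to every coordinate of $\Theta^{1/2}w$, we obtain

$$\sum_{k=1}^K\operatorname{Var}_\Theta(w^k)\le\tau\sup_H\|\Theta^{1/2}Z\Gamma^{1/2}\|_F^2. \tag{14}$$

In general, $J$ is the gradient of the convex conjugate of $F+\frac12\|\cdot\|^2$ and is $(1+\mu)^{-1}$-Lipschitz. For a standard mollifier $\chi_\epsilon$, the maps

$$J_\epsilon=(1-\epsilon)\,J*\chi_\epsilon+\epsilon(1+\mu)^{-1}\mathrm{id}$$

have the properties assumed above and converge to $J$ locally uniformly. The corresponding trajectories converge for every error sequence. A variance is half the mean squared distance between two independent copies, so Fatou's lemma extends (14) to $J$. This argument also applies when $\mu=0$. Lemma 1 now gives (7).

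For the flat problem $H=0$, and mode $a$ is the output of the filter $1/y_a$. Since $\operatorname{Re}y_a\ge\beta>0$ in the unit disc, this rational function is analytic on the closed disc. On the circle,

$$\operatorname{Re}y_a=r|1-\rho e^{\mathrm i\omega}|^2,\qquad |y_a|^{-2}=\operatorname{Re}(1/y_a)/\operatorname{Re}y_a.$$

By Parseval's identity, Poisson's formula and (10), the squared impulse response sums to

$$\frac1{2\pi\delta}\int_0^{2\pi}\frac{1-\rho^2}{|1-\rho e^{\mathrm i\omega}|^2}\operatorname{Re}\frac1{y_a(e^{\mathrm i\omega})}\,\mathrm d\omega=\frac1{\delta\,y_a(\rho)}=v_a.$$

This proves (8). The computation also applies to $a\ge2$ when $\mu=0$. □

**Corollary 1.** Let $\mu>0$ and $V=\sum_ap_a^2v_a$. For every $K$,

$$\frac1K\sum_{k=1}^K\operatorname{Var}(w^k)\le\begin{cases}\frac14 n\tau\sum_av_a&\text{for link error,}\\[2pt] n\tau d_{\max}\min\{2V,\ V+N/2\}&\text{for node error.}\end{cases} \tag{15}$$

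For Gaussian link error, the flat problem attains the bound in the limit on every network. For node error on a $d$-regular network, its limiting variance is $n\sigma^2dV$.

*Proof.* Use Theorem 1 with $\Theta=I$ and with $\Gamma=I/4$ or $\Gamma=d_{\max}P^2$. It remains to bound $W=(\sum_av_a)^{1/2}(\sum_ap_a^4v_a)^{1/2}$. Since $(1+p)^2\le1+3p$ on $[0,1]$,

$$W\le\tfrac12\sum_a(1+p_a^4)v_a=V+\tfrac12\sum_a(1-p_a^2)^2v_a\le V+\sum_aq_a=V+N/2.$$

Next, regard (5) as a function $v(p)$. The logarithmic derivative of $(2p+1)v(p)$ is

$$\frac1{\mu+1-p}+\frac{4\mu-1}{(2p+1)(1+2\mu+3p)}\ \ge\ \frac1{1+\mu}-(1-4\mu)_+\ \ge\ 0.$$

As $\sum_a(2p_a-1)=0$, Chebyshev's sum inequality gives $\sum_a(4p_a^2-1)v_a\ge0$. Hence $\sum_av_a\le4V$. Also $\sum_ap_a^4v_a\le V$, so $W\le2V$. □

**Remark 1.** For Gaussian node error on a regular network, Theorem 1 is exact with $\Theta=P^2$. This weight measures the variance of the neighborhood averages $\frac12(x_i+d_i^{-1}\sum_{j\in\mathcal N_i}x_j)$ formed in step 2.

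**Remark 2.** On a regular network, the condition on $c$ in [3, Theorem 1] reads $\mu\ge1$. All $v_a$ are then comparable, and the spectrum matters little. The penalty recommended in [2] gives $\mu\le\sqrt{q_2}$. Theorem 1 covers both regimes.

We next drop strong convexity and ask how closely the nodes agree. Let $\bar x^k=\sum_id_ix_i^k/\sum_id_i$ and

$$\Delta=\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\sum_id_i\,\mathbb E\|x_i^k-\bar x^k\|^2.$$

Let $\mathcal K=\sum_{a\ge2}1/(2q_a)$ be Kemeny's constant of the simple random walk on the network.

**Theorem 2.** Assume only that the $f_i$ are closed, proper and convex, and that $0\in\sum_i\partial f_i(\tilde x^*)$ for some $\tilde x^*$. Let $\gamma=1/4$ for link error and $\gamma=d_{\max}$ for node error, and evaluate $v_a$ at $\mu=0$. For every $c>0$,

$$\Delta\le n\tau\gamma\Big(\sum_{a\ge2}v_a+\frac1{q_2}\Big)\le n\tau\gamma\Big(\mathcal K+N+\frac1{q_2}\Big). \tag{16}$$

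When all $f_i=0$, link error gives $\Delta=n\sigma^2\gamma\sum_{a\ge2}v_a\ge n\sigma^2\gamma\mathcal K$, and node error on a regular network gives $\Delta\ge n\sigma^2\gamma\big(\mathcal K-\frac58(N-1)\big)$.

*Proof.* With $\Pi=I-\Pi_1$, we have

$$\sum_id_i\,\mathbb E\|x_i^k-\bar x^k\|^2=\operatorname{Var}_\Pi(w^k)+\|\Pi\,\mathbb Ew^k\|^2.$$

To bound the variance, apply (14) with $\Theta=\Pi$ and $\Gamma=\gamma I$. Lemma 1 gives $\|\Pi Z\Pi\|_F^2\le Kn\sum_{a\ge2}v_a$.

For the remaining part $\Pi Z\Pi_1$, let $u$ be the response of the linearized recursion to a unit vector $\psi\in\ker Q$ applied at time $l$. Since $P\psi=\psi$, it agrees for $k\ge l$ with the unforced solution started from $u^{l-1}=\psi$, $t^{l-1}=0$. Identity (6), with $g^k=H_ku^k$, gives $\sum_{k\ge l}\|u^k\|_Q^2\le1$. As $Q\succeq q_2\Pi$, we get $\|\Pi Z\Pi_1\|_F^2\le Kn/q_2$. The average variance therefore obeys the first bound in (16).

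It remains to show that $m^k=Q^{1/2}\mathbb Ew^k$ satisfies $\sum_{k\le K}\|m^k\|^2=o(K)$. Put $w^*=D^{1/2}(\mathbf 1\otimes\tilde x^*)$. By assumption, $\partial F(w^*)$ contains a vector orthogonal to $\ker Q$, which we write as $-Qs^*$. Then $(w^*,s^*+kw^*)$ is an error-free solution of (3).

Compare our trajectory with this solution in (6). The input $\xi^k$ is centered and independent of the past, and $J$ is nonexpansive. Hence $\mathbb E\langle\xi^k,u^k\rangle\le\mathbb E\|\xi^k\|^2$, and

$$\mathbb E\,\mathcal E^K+\sum_{k=1}^K\mathbb E\|w^k\|_Q^2\le\mathcal E^0+2K\,\mathbb E\|\xi^1\|^2. \tag{17}$$

Consequently, for some constant $C_0$ and all $k\ge1$,

$$\mathbb E\big(\|w^k\|_P^2+\|s^k\|_Q^2\big)\le C_0k,\qquad\Big\|\sum_{l\le k}m^l\Big\|^2\le C_0k.$$

Now start a second run from the zero state at time $j$, using the same subsequent errors. Its iterate at time $k+j$ has the law of $w^k$. By (6) and Jensen's inequality,

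$$\sum_{k\ge1}\|m^{k+j}-m^k\|^2\le C_0j.$$

Comparing $m^k$ with $L^{-1}\sum_{j=1}^Lm^{k+j}$ gives

$$\sum_{k\le K}\|m^k\|^2\le2C_0L+8C_0K(K+L)/L^2.$$

For $L=\lceil K^{2/3}\rceil$ this is $O(K^{2/3})$, as required.

Finally, at $\mu=0$,

$$v_a=\frac1{2q_a}+\frac3{8-6q_a},\qquad p_a^2v_a=\frac1{2q_a}-\frac23+\frac1{6(1+3p_a)}\ge\frac1{2q_a}-\frac58.$$

Since $3/(8-6q)\le(3+9q)/8$ on $[0,1]$, we have $\mathcal K\le\sum_{a\ge2}v_a\le\mathcal K+N$. The statements for $f_i=0$ follow from (8) applied to the modes $a\ge2$. □

**Remark 3.** Since $1/q_2\le2\mathcal K$, Theorem 2 determines the worst-case disagreement under Gaussian link error within a factor of three on every network. It is asymptotically exact whenever $q_2\mathcal K\to\infty$.

For the remaining results, assume as in [3], [4] that $\mu>0$ and that $\nabla F$ is $\nu$-Lipschitz. Put $\kappa=\nu/\mu$, and let $w^*$ correspond to the solution of (1).

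The argument of [2] shows that the iteration forgets its past. Indeed, for two runs with equal inputs at time $k$, (3) gives

$$q_2\|t^k\|_Q^2\le\|Qt^k\|^2\le2\nu^2\|u^k\|^2+2\|u^k-u^{k-1}\|_P^2.$$

With (6), this yields $\mathcal E^k\le C_1(\mathcal E^{k-1}-\mathcal E^k)$ for a constant $C_1$. The update of the state $(P^{1/2}w^k,Q^{1/2}s^k)$ is thus a uniform contraction, and it is Lipschitz in the error. By backward iteration [18], $w^k$ converges in law, with its second moments, to a steady state $w^\infty=\Phi(e_1,e_2,\dots)$, where $e_j$ is the error at lag $j$. Moreover, for some $C_2$ and $\vartheta<1$,

$$\|\Phi(e)-\Phi(e')\|\le C_2\sum_j\vartheta^j\|e_j-e_j'\|. \tag{18}$$

In the *two-step model* of [4], the message $x^k+e^k$ replaces $x^k$ in step 3 and in the next step 2. Its state, formed from the messages, follows the error-free update plus a linear function of $e^k$. It therefore has a steady state in the same sense.

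**Corollary 2.** For node error, link error and the two-step model,

$$\mathbb E\|w^\infty-w^*\|^2\le\frac{(\kappa+1)^2}{4\kappa}\operatorname{Var}(w^\infty). \tag{19}$$

In the first two cases $\operatorname{Var}(w^\infty)$ obeys the bounds in (15). In the two-step model,

$$\operatorname{Var}(w^\infty)\le n\tau d_{\max}\Big((1+\mu)^2\sum_av_a+\frac{1+\nu}{1+\mu}N\Big). \tag{20}$$

*Proof.* Let $u=w^\infty-w^*$, $\bar u=\mathbb Eu$ and $g=\nabla F(w^\infty)-\nabla F(w^*)$. Taking steady state expectations in steps 3 and 2 gives $Q\bar u=0$ and $\Pi_1\mathbb Eg=0$. Hence $\langle\bar u,\mathbb Eg\rangle=0$. Strong convexity and smoothness give $\|g-\frac{\nu+\mu}2u\|\le\frac{\nu-\mu}2\|u\|$, so

$$(\nu+\mu)\|\bar u\|^2\le(\nu-\mu)\|\bar u\|\,(\mathbb E\|u\|^2)^{1/2}.$$

Substituting in $\mathbb E\|u\|^2=\operatorname{Var}(w^\infty)+\|\bar u\|^2$ proves (19).

For (20), use the smoothing in the proof of Theorem 1. It now gives $0\preceq H\preceq(\nu-\mu)I$. With $G=(1+\mu)I+H$, the linearized two-step recursion is

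$$G\,\mathrm dw=\big((1+\mu)I-Y\big)\big(\mathrm dw+D^{1/2}\mathrm de\big).$$

Thus $\mathrm dw=(ZG-I)D^{1/2}\mathrm de$. The diagonal blocks of $ZG$ are identities, and $G^2\preceq(1+\mu)^2I+(2+\mu+\nu)H$. Hence

$$\|ZG-I\|_F^2\le(1+\mu)^2\|Z\|_F^2+(2+\mu+\nu)\operatorname{tr}(ZHZ^T)-KNn.$$

By (11), $\operatorname{tr}(ZHZ^T)\le\operatorname{tr}Z\le KNn/(1+\mu)$. Apply Lemma 1 and (2), divide by $K$, and let $K\to\infty$. □

**Remark 4.** On a regular network, the parameter $\delta$ in [4, Theorem 2] is at most $q_2$. The upper bound on $\mathbb E\|x^\infty-x^*\|^2$ given there is therefore at least $2Nn\sigma^2/((1+\mu)q_2)$. On the three-dimensional torus, with $\kappa$ fixed and $1/N\le\mu\le1$, this has order $N^{5/3}n\sigma^2$. For Gaussian or uniform errors, Corollary 2 gives $O(Nn\sigma^2)$, since $\sum_av_a\le1/(2\mu)+\mathcal K+N=O(N)$. This matches the order of the lower bound in [4, Theorem 3].

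For a quadratic problem, the variance of the iterates depends on the error law only through $\sigma^2$. Our last result shows that, in general, $\tau$ cannot be replaced by any fixed multiple of $\sigma^2$.

**Theorem 3.** Consider node error on the complete graph with $N\ge4$, $d=N-1$ and $n=1$. There are identical strongly convex objectives with Lipschitz gradients, and a symmetric three-point error law, for which

$$\operatorname{Var}(w^\infty)\ge\frac N{65}\,\sigma^2dV.$$

For the same objectives and Gaussian errors of the same variance, $\operatorname{Var}(w^\infty)\le2\sigma^2dV$.

*Proof.* The Gaussian statement follows from Corollary 1. For the lower bound take

$$F(w)=\frac\mu2\|w\|^2+\frac\ell2\|\min(w,0)\|^2.$$

Let $h^k$ be the trajectory from the zero state with the single input $\xi^1=P(1,0,\dots,0)^T$, and let $\Sigma_k=\mathbf 1^Th^k$. Summing the coordinates of (3) gives

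$$(1+\mu)\Sigma_k\ge\Sigma_{k-1},\qquad k\ge2. \tag{21}$$

Consider first the limit $\mu\to0$, $\ell\to\infty$, in which $J$ becomes $\max(\cdot,0)$. Then $h^k\ge0$ and $\Sigma_k$ is nondecreasing. Coordinates $2,\dots,N$ are equal, with $h_1^1=1/2$ and $h_2^1=1/(2d)$. From (4),

$$d\,h_2^{l+1}\ge d\,h_2^l+\frac12\Big(h_1^l-h_2^l+\sum_{j\le l}(h_1^j-h_2^j)\Big).$$

For $j\le k$ we have $h_2^j\le\Sigma_k/d$. So for $l<k$ the increment above is at least $\frac14-\frac{l+1}{2d}\Sigma_k$. Summing over $1\le l<k$,

$$\Sigma_k\ge d\,h_2^k\ge\frac{k+1}4-\frac{k(k+1)}{4d}\Sigma_k.$$

Choose $k=\lceil\sqrt{2N}\,\rceil-1$. Then $k(k+1)\le4d$, and so $\Sigma_k\ge\sqrt{2N}/8$.

At this fixed $k$, the trajectory converges to the limiting one as $\mu\to0$ and $\ell\to\infty$. Using (21) and $\|h^j\|^2\ge\Sigma_j^2/N$, we obtain

$$\sum_{j\ge1}\|h^j\|^2\ge\frac{1-o(1)}{32}\cdot\frac1{2\mu},\qquad\text{while}\qquad V=\frac{1+o(1)}{2\mu}.$$

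We can therefore fix $\mu,\ell$ and $L$ such that $\sum_{j\le L}\|h^j\|^2>2V/65$.

Let each error equal $\pm d^{-1/2}$ with probability $\epsilon/2$ each, and zero otherwise. Then $\sigma^2d=\epsilon$. Since $\Phi(0)=0$, (18) gives $\|\mathbb Ew^\infty\|=O(\epsilon)$.

For $i\le N$ and $j\le L$, consider the event that the only nonzero error in the last $L$ iterations is a positive one at node $i$ and lag $j$. These events are disjoint, and each has probability $\frac\epsilon2(1-\epsilon)^{NL-1}$. By (18), symmetry and the independence of earlier errors, the conditional mean of $\|w^\infty\|$ on such an event is at least $\|h^j\|-O(\epsilon)$. Therefore

$$\liminf_{\epsilon\to0}\frac{\operatorname{Var}(w^\infty)}\epsilon\ge\frac N2\sum_{j\le L}\|h^j\|^2>\frac N{65}V,$$

and any sufficiently small $\epsilon$ proves the claim. □

## IV. NUMERICAL RESULTS

In this section, we evaluate the formulas of Theorem 2 for Gaussian link error and $N=256$. No simulation is involved. Table I brackets the worst-case disagreement over all convex problems allowed in that theorem, in units of $n\sigma^2/4$. Its last column is the bound $2N/q_2$, which follows from the energy inequality (17) and the spectral gap alone.

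**TABLE I.** Worst-case disagreement for $N=256$.

| Network | Attained by $f_i=0$ | First bound in (16) | Spectral gap bound |
|---|---|---|---|
| Complete | 407.4 | 409.4 | 1020 |
| Star | 408.4 | 410.4 | 1024 |
| Hypercube | 462.4 | 470.4 | 4096 |
| Ring | 11114 | 17755 | $3.4\times10^6$ |

On the first three networks, the worst case is determined within two percent. On the ring it is determined within a factor of $1.6$, and the spectral gap bound is about $190$ times larger than ours.

On tori of dimension one, two and three, $\mathcal K$ has order $N^2$, $N\log N$ and $N$, respectively [8], [9]. The worst-case disagreement per node thus has order $N$, $\log N$ and $1$. These scaling laws, known for linear consensus, extend to ADMM with arbitrary convex objectives and any penalty.

## V. CONCLUSIONS

We showed that under Gaussian link error the flattest quadratic maximizes the variance of distributed ADMM, and that it does so within a factor of two under Gaussian node error on regular networks. The same method bounds the disagreement for general convex problems and sharpens the mean squared error bound for smooth ones. Impulsive errors can violate the comparison by a factor of order $N$, so error power alone does not determine robustness. We have not determined the best constant for node error in (15), whether the term $1/q_2$ in (16) is necessary, or whether a bound like (20) holds without smoothness.
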